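\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\hm}[1]{\mathcal{#1}}
\newcommand{\idn}{\mathrm{Id}_n}
\newcommand{\ji}{\mathsf{j}}
\newcommand{\wmin}{\omega_{\min}}
\newcommand{\wmax}{\omega_{\max}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Harmonic Lyapunov Inequalities under Variable Frequency:\\ A Pointwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the vertex theorem of Grosso et al.\ for linear systems whose coefficients are bounded, periodic in a phase and affine in its frequency. By that theorem, harmonic Lyapunov inequalities at the two ends of an interval imply the variable-frequency inequality for every continuous positive frequency signal in the interval, and the latter is equivalent to a differential Lyapunov inequality. We obtain both assertions from one formula for the symbol of the Lyapunov operator, after which only the convexity of the cone of negative definite matrices is needed. The regularity of the Lyapunov matrix is deduced from the hypotheses. The main text follows the existing convention that the left-hand side of a Toeplitz inequality is a bounded operator. An appendix treats unbounded left-hand sides with an almost everywhere positive margin.
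\end{abstract}

\section{Introduction}\label{sec:introduction}

A linear system with periodic coefficients becomes time-invariant once its state is replaced by a sequence of Fourier coefficients. Periodic matrices then turn into Toeplitz operators, and Lyapunov conditions turn into operator equations or inequalities. Two lines of work have developed this idea. The first keeps the frequency fixed. It covers harmonic Lyapunov equations~\cite{Zhou,Blin} and Toeplitz block linear matrix inequalities (LMIs), which are equivalent to periodic differential LMIs~\cite{Vernerey}. The second, motivated by power conversion, lets the frequency vary and computes the Fourier coefficients over one turn of a phase variable~\cite{Sanders}.

Grosso, Riedinger, Daafouz, Pierfederici, Janati-Idrissi and Lap\^otre~\cite{Grosso} joined these two lines. Their main result~\cite[Theorem~7]{Grosso} concerns phase-periodic systems that are affine in the frequency. It states that two harmonic LMIs, one at each end of a frequency interval, certify every frequency signal in that interval, however fast it varies. Their proof is carried out on operators. It weights the two LMIs by Toeplitz operators, invokes the positivity of products of commuting positive operators, and rescales the sum by a further operator. The passage to a differential inequality is then quoted from~\cite{Vernerey}. The commutation steps are delicate, because the weights do not commute with the harmonic differentiation operator.

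We shorten the argument by passing to symbols at the outset. The symbol of the variable-frequency Lyapunov operator is a positive scalar multiple of the left-hand side of the differential inequality. This identity is already the asserted equivalence, and it reduces the vertex statement to a convex combination of two $n\times n$ matrices. No operator inequality is multiplied by another operator, and no result on harmonic LMIs is quoted. The only external input to the proof is the classical description of bounded Toeplitz operators as multiplication operators.

The ingredients are known. Checking an affine Lyapunov inequality at vertices is standard for polytopic systems~\cite{Boyd}. The link between a commutator with the differentiation operator and the derivative of a symbol underlies~\cite{Zhou,Blin,Vernerey}, of which~\cite{Vernerey} is the closest to our argument. The theorem belongs to~\cite{Grosso}; our contribution is the shorter route to it.

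Section~\ref{sec:toeplitz} collects the facts needed about Toeplitz operators, and Section~\ref{sec:model} recalls the variable-frequency model. Section~\ref{sec:main} proves the theorem and its consequence for stability. Section~\ref{sec:example} compares the two proofs on a scalar system. The appendix, which the main proof does not use, covers weaker readings of the operator inequalities.

\medskip
\noindent{\bf Notations:} We write $A^*$ for the conjugate transpose, $\idn$ for the identity matrix, $\ji$ for the imaginary unit, and $(\cdot)^*$ for the adjoint of the preceding term. The space $L^\infty$ consists of essentially bounded $2\pi$-periodic functions, identified when equal almost everywhere (a.e.). The Fourier coefficients of $M\in L^\infty$ are $M_k$, and $\ell^2=\ell^2(\mathbb Z,\mathbb C^n)$. A prime denotes differentiation in the phase $\phi$, and a dot differentiation in time.

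\section{Toeplitz Operators and Their Symbols}\label{sec:toeplitz}

We group the coordinates of $\ell^2$ by harmonic. This differs from the ordering in~\cite{Grosso} by a permutation.

\begin{definition}
An infinite matrix with $n\times n$ blocks is \emph{Toeplitz} if its $(k,l)$ block depends only on $k-l$. For $M\in L^\infty$, the Toeplitz matrix with \emph{symbol} $M$ is $\hm T(M)=(M_{k-l})_{k,l\in\mathbb Z}$. The differentiation operator is $\hm N=\diag_{k\in\mathbb Z}(\ji k\,\idn)$.
\end{definition}

The following fact is classical; see~\cite[Chapter~1]{BS}, applied to each entry of the symbol.

\begin{property}\label{prop:symbol}
The Toeplitz matrices that are bounded on $\ell^2$ are exactly the $\hm T(M)$ with $M\in L^\infty$. Under the Fourier isometry $X\mapsto x(\phi)=\sum_k X_ke^{\ji k\phi}$, the operator $\hm T(M)$ is multiplication by $M$. In particular, $\hm T$ preserves sums, products and adjoints.
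\end{property}

For operator inequalities we use the convention of~\cite[Section~IV]{Vernerey}, on which~\cite{Grosso} relies.

\begin{definition}\label{def:sign}
For a Hermitian infinite matrix $\hm L$, the inequality $\hm L\prec0$ means that $\hm L$ is bounded on $\ell^2$ and $X^*\hm LX<0$ for every nonzero $X\in\ell^2$. We write $\hm L\succ0$ when $-\hm L\prec0$.
\end{definition}

Signs and derivatives can both be read from the symbol.

\begin{property}\label{prop:sign}
For Hermitian $M\in L^\infty$, one has $\hm T(M)\prec0$ if and only if $M(\phi)\prec0$ a.e.
\end{property}

\begin{proof}
Sufficiency follows from $2\pi X^*\hm T(M)X=\int_0^{2\pi}x^*Mx\,d\phi$. For necessity, let $\Pi(\phi)$ be the spectral projector of $M(\phi)$ for $[0,\infty)$, which is measurable in $\phi$. For $v\in\mathbb C^n$, the function $x=\Pi v$ satisfies $x^*Mx\ge0$, so it vanishes a.e. Letting $v$ run through a basis gives $\Pi=0$ a.e.
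\end{proof}

\begin{property}\label{prop:derivative}
Let $\hm P=\hm T(P)$ with $P\in L^\infty$. If the matrix $-\hm P\hm N-\hm N^*\hm P$ is bounded on $\ell^2$, then $P$ is Lipschitz and this matrix equals $\hm T(P')$.
\end{property}

\begin{proof}
Its $(k,l)$ block is $\ji(k-l)P_{k-l}$. By Property~\ref{prop:symbol}, it equals $\hm T(R)$ for some $R\in L^\infty$ with $R_k=\ji kP_k$. Since $R_0=0$, the primitives of $R$ are periodic, and one of them has the same Fourier coefficients as $P$.
\end{proof}

\section{The Variable-Frequency Harmonic Model}\label{sec:model}

This section only fixes the objects that appear in the theorem, following~\cite{Grosso}.

\begin{definition}
A \emph{frequency} is a continuous function $\omega:\mathbb R\to(0,\infty)$ together with a primitive $\theta$, the \emph{phase}, which maps $\mathbb R$ onto $\mathbb R$. The \emph{pseudo-period} $T(t)$ is defined by $\theta(t-T(t))=\theta(t)-2\pi$. For each $t$, we let $w_t$ be the $2\pi$-periodic function such that
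\begin{equation}\label{eq:w}
w_t(\theta(\tau))=\omega(\tau),\qquad t-T(t)<\tau\le t.
\end{equation}
\end{definition}

By continuity of $\omega$, both $w_t$ and $1/w_t$ belong to $L^\infty$. The operator denoted $\hm T_\theta(\omega)(t)$ in~\cite{Grosso} is the Toeplitz matrix of $w_t$. The operator $\hm G$ of that paper is therefore
\begin{equation}\label{eq:G}
\hm G(\omega(t))=\omega(t)\,\hm T(w_t\idn)^{-1}=\hm T\Big(\frac{\omega(t)}{w_t}\,\idn\Big).
\end{equation}
Given $A_0,A_1\in L^\infty$, consider the system
\begin{equation}\label{eq:system}
\dot x(t)=\big(A_0(\theta(t))+\omega(t)A_1(\theta(t))\big)x(t).
\end{equation}
The \emph{phasor} $X(t)$ of a solution is the sequence of Fourier coefficients of $x\circ\theta^{-1}$ on $[\theta(t)-2\pi,\theta(t)]$. With $\hm A_i=\hm T(A_i)$, the harmonic model of~\cite{Grosso} has state operator $\hm G(\omega(t))\hm A_0+\omega(t)(\hm A_1-\hm N)$.

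\section{The Vertex Lyapunov Condition}\label{sec:main}

The next statement contains~\cite[Theorem~7]{Grosso}, where the frequency has the form $\alpha(t)\wmin+(1-\alpha(t))\wmax$ with $\alpha(t)\in(0,1)$.

\begin{thm}\label{thm:main}
Let $A_0,A_1\in L^\infty$, and let $\wmin\le\wmax$ with $\wmax>0$. Suppose that a bounded Toeplitz operator $\hm P=\hm P^*\succ0$, with symbol $P$, satisfies
\begin{equation}\label{eq:vertex}
\hm P\big(\hm A_0+\omega_i(\hm A_1-\hm N)\big)+(\cdot)^*\prec0,
\qquad \omega_i\in\{\wmin,\wmax\}.
\end{equation}
Then $P$ is Lipschitz and $P=P^*\succ0$ a.e. For every frequency $\omega$ with values in $[\wmin,\wmax]$, the inequality
\begin{equation}\label{eq:harmonic}
\hm P\big(\hm G(\omega(t))\hm A_0+\omega(t)(\hm A_1-\hm N)\big)+(\cdot)^*\prec0
\end{equation}
holds for all $t$, and the inequality
\begin{equation}\label{eq:differential}
\frac{d}{dt}P(\theta(t))+P(\theta(t))\big(A_0(\theta(t))+\omega(t)A_1(\theta(t))\big)+(\cdot)^*\prec0
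\end{equation}
holds for almost all $t$. Moreover, for any frequency, whether or not it stays in the interval, \eqref{eq:harmonic} holds at time $t$ if and only if \eqref{eq:differential} holds a.e.\ on $[t-T(t),t]$.
\end{thm}

\begin{proof}
Property~\ref{prop:sign} gives $P\succ0$ a.e. By~\eqref{eq:vertex} at $\wmax$, the matrix $-\hm P\hm N-\hm N^*\hm P$ is bounded. By Property~\ref{prop:derivative}, $P$ is Lipschitz and this matrix is $\hm T(P')$. Set $H_i=PA_i+A_i^*P$ and
\[
\Lambda(\phi,\nu)=H_0(\phi)+\nu\big(H_1(\phi)+P'(\phi)\big).
\]
The left-hand side of~\eqref{eq:vertex} is $\hm T(\Lambda(\cdot,\omega_i))$. By Property~\ref{prop:sign}, both matrices $\Lambda(\phi,\omega_i)$ are negative definite for $\phi$ outside a null set. Since $\Lambda$ is affine in $\nu$, for all such $\phi$,
\begin{equation}\label{eq:pointwise}
\Lambda(\phi,\nu)\prec0\quad\text{for every }\nu\in[\wmin,\wmax].
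\end{equation}

Now take any frequency and fix $t$. By~\eqref{eq:G} and Property~\ref{prop:symbol}, the left-hand side of~\eqref{eq:harmonic} is
\begin{equation}\label{eq:key}
\hm T\Big(\frac{\omega(t)}{w_t}H_0+\omega(t)(H_1+P')\Big)
=\hm T\Big(\frac{\omega(t)}{w_t}\,\Lambda\big(\cdot,w_t(\cdot)\big)\Big).
\end{equation}
The factor $\omega(t)/w_t$ is positive, so Property~\ref{prop:sign} shows that \eqref{eq:harmonic} holds at $t$ exactly when $\Lambda(\phi,w_t(\phi))\prec0$ a.e. Substitute $\phi=\theta(\tau)$ with $t-T(t)<\tau\le t$; this $C^1$ diffeomorphism preserves null sets. By~\eqref{eq:w}, the matrix becomes $\Lambda(\theta(\tau),\omega(\tau))$, which by the chain rule is the left-hand side of~\eqref{eq:differential} at $\tau$. This proves the equivalence. When $\omega$ stays in the interval, both inequalities follow from~\eqref{eq:pointwise}.
\end{proof}

\begin{remark}
For real symbols, $*$ in~\eqref{eq:differential} is the transpose, as in~\cite{Grosso}. If $A_0,A_1$ are real and $P$ is complex, taking real parts shows that the symmetric matrix $\operatorname{Re}P\succ0$ also satisfies~\eqref{eq:differential}.
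\end{remark}

The same matrix $\Lambda$ yields stability (compare~\cite[Corollary~1]{Grosso}).

\begin{corollary}
Assume the hypotheses of Theorem~\ref{thm:main} and $\wmin>0$. Then \eqref{eq:system} is exponentially stable, uniformly over all frequencies with values in $[\wmin,\wmax]$. For the phasor $X(t)$ of any solution, $\|X(t)\|^2$ and $X(t)^*\hm PX(t)$ also decay exponentially.
\end{corollary}

\begin{proof}
Let $\varepsilon(\phi)$ be the least of the eigenvalues of $-\Lambda(\phi,\wmin)$ and $-\Lambda(\phi,\wmax)$. It is periodic and positive a.e. Along a nonzero solution, $v=x^*P(\theta)x$ satisfies
\[
\dot v=x^*\Lambda(\theta,\omega)x\le-\varepsilon(\theta)|x|^2\quad\text{a.e.}
\]
Thus $v$ is nonincreasing and positive a.e., hence positive everywhere. The initial time and state are arbitrary, so $P\succ0$ at every phase. By continuity, $c_1\idn\preceq P\preceq c_2\idn$ with $c_1>0$. It follows that
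\[
v(t)\le v(s)\exp\Big(-\frac1{c_2\wmax}\int_{\theta(s)}^{\theta(t)}\varepsilon(\phi)\,d\phi\Big),\qquad t\ge s.
\]
This bound is exponential, because $\varepsilon$ has positive mean and $\theta(t)-\theta(s)\ge\wmin(t-s)$. By Parseval's identity, $\|X(t)\|^2$ and $X(t)^*\hm PX(t)$ are the phase averages of $|x|^2$ and $v$ over $[t-T(t),t]$, and $T(t)\le2\pi/\wmin$.
\end{proof}

\section{Comparison on a Scalar System}\label{sec:example}

Take $n=1$, $A_0=-1$, $A_1=0$, $P=1$ and $[\wmin,\wmax]=[1,3]$. Let the phase solve $\dot\theta=w(\theta)$ with $w(\phi)=2+\frac12\sin8\phi$, so that $w_t=w$ for all $t$. Here $\Lambda\equiv-2$, and~\eqref{eq:key} is the negative operator $\hm T(-2\omega(t)/w)$.

The proof in~\cite{Grosso} passes through its inequality~(42), which reads
\[
\hm P\big(\hm A_0+\hm T(w)(\hm A_1-\hm N)\big)+(\cdot)^*\prec0.
\]
In this example the left-hand side is $\hm T(-2+w')=\hm T(-2+4\cos8\phi)$, which is indefinite. The term $w'$ arises because $\hm T(w)$ and $\hm N$ do not commute. That intermediate step must therefore be read with $\hm T(w)$ kept outside the symmetrized term containing $\hm N$. The theorem is unaffected. In~\eqref{eq:key} the issue does not arise, since $\hm N$ has been replaced by $P'$ before any weight is introduced.

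\section*{Conclusion}

For bounded phase-periodic coefficients that are affine in a continuous positive frequency, the variable-frequency Lyapunov operator has the explicit symbol~\eqref{eq:key}. The equivalence with the differential inequality is the statement that an operator and its symbol have the same sign. The vertex condition is the statement that an affine matrix function which is negative at both ends of an interval is negative throughout.

\appendix
\section{Appendix: Inequalities without Boundedness}

Definition~\ref{def:sign} forces $P$ to be Lipschitz. One may instead read~\eqref{eq:vertex} and~\eqref{eq:harmonic} as inequalities between quadratic forms on $\hm D=\{X\in\ell^2:\hm NX\in\ell^2\}$, in which case $P$ may jump. We show that the proof survives once Properties~\ref{prop:sign} and~\ref{prop:derivative} are replaced by Property~\ref{prop:measure} below.

For Hermitian $P,M\in L^\infty$, put $\hm L(P,M)=\hm T(M)-\hm P\hm N-\hm N^*\hm P$. Its form on $\hm D$ is $X^*\hm T(M)X-2\operatorname{Re}\,(\hm PX)^*\hm NX$. We write $\hm L(P,M)\prec_w0$ if the form of $\hm L(P,M+\varepsilon\idn)$ is nonpositive for some scalar \emph{margin} $\varepsilon\in L^\infty$ that is positive a.e. A constant margin gives the usual coercive meaning of a strict inequality.

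Call $P$ \emph{descending} if its distributional derivative on the circle is
\[
DP=P'\,d\phi-\sigma,
\]
with $P'$ integrable and $\sigma$ a positive semidefinite matrix measure singular with respect to $d\phi$. Such a function has bounded variation, and $P'$ is its a.e.\ derivative. This type of regularity appears in the work of Morandin and Hinsen on storage functions~\cite{MH}. The next property is a version of Herglotz's theorem on positive Toeplitz matrices. We prove it from the standard fact that a distribution which is nonnegative on nonnegative test functions is a measure~\cite[Theorem~2.1.7]{Hormander}.

\begin{property}\label{prop:measure}
The form of $\hm L(P,M)$ is nonpositive on $\hm D$ if and only if $P$ is descending and $P'+M\preceq0$ a.e.
\end{property}

\begin{proof}
For smooth periodic $x$ with Fourier coefficients $X$, Parseval's identity gives
\[
2\pi X^*\hm L(P,M)X=\int_0^{2\pi}\operatorname{tr}\big(Mxx^*-P\,(xx^*)'\big)\,d\phi=\langle DP+M,\,xx^*\rangle.
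\]
If $P$ is descending, this reads
\begin{equation}\label{eq:form}
2\pi X^*\hm L(P,M)X=\int_0^{2\pi}x^*(P'+M)x\,d\phi-\int x^*\,d\sigma\,x.
\end{equation}
The identity extends to $\hm D$ by density, since convergence in the graph norm of $\hm N$ implies uniform convergence of $x$. Sufficiency follows.

Conversely, take $x=(h+\delta)^{1/2}v$ with $h\ge0$ smooth and periodic and $v\in\mathbb C^n$, and let $\delta\downarrow0$. Then $\langle v^*(DP+M)v,h\rangle\le0$, so $v^*(DP+M)v$ is a nonpositive measure. By polarization, $DP+M$ is a negative semidefinite matrix measure. Its absolutely continuous and singular parts are its restrictions to two complementary sets, so both are negative semidefinite. These parts are $(P'+M)\,d\phi$ and $-\sigma$.
\end{proof}

\begin{proposition}
Theorem~\ref{thm:main} remains true with $\prec_w$ in~\eqref{eq:vertex} and~\eqref{eq:harmonic}, and with ``descending'' in place of ``Lipschitz''. If \eqref{eq:vertex} holds with a constant margin $\varepsilon$ and $\omega$ stays in $[\wmin,\wmax]$, then \eqref{eq:harmonic} holds with margin $\varepsilon\,\omega(t)/\wmax$.
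\end{proposition}

\begin{proof}
By Property~\ref{prop:measure}, $\hm L(P,M)\prec_w0$ if and only if $P$ is descending and $P'+M\prec0$ a.e. For sufficiency, use the margin $\min\{1,\lambda_{\min}(-P'-M)\}$. The left-hand sides of~\eqref{eq:vertex} and~\eqref{eq:harmonic} are
\[
\hm L(\omega_iP,\;H_0+\omega_iH_1)
\qquad\text{and}\qquad
\hm L\Big(\omega(t)P,\;\frac{\omega(t)}{w_t}H_0+\omega(t)H_1\Big).
\]
The vertex $\wmax>0$ shows that $P$ is descending. In these two cases, the matrix $P'+M$ of the criterion is $\Lambda(\cdot,\omega_i)$ and $\frac{\omega(t)}{w_t}\Lambda(\cdot,w_t(\cdot))$, respectively. The rest of the proof of Theorem~\ref{thm:main} is unchanged. With a constant margin, \eqref{eq:pointwise} becomes $\Lambda\preceq-\varepsilon\idn$, and it remains to note that $w_t\le\wmax$.
\end{proof}

\begin{remark}
One could ask even less, namely that the forms in~\eqref{eq:vertex} be negative at each nonzero $X\in\hm D$, with no margin. Then~\eqref{eq:harmonic} holds in the same sense whenever $\wmin<\omega\le\wmax$. Indeed, Property~\ref{prop:measure} gives $\sigma\succeq0$ and $\Lambda(\cdot,\omega_i)\preceq0$, so the form in~\eqref{eq:harmonic} is nonpositive. If it vanishes at $X$, then \eqref{eq:form} gives $\int x^*d\sigma\,x=0$ and $x^*\Lambda(\cdot,w_t)x=0$ a.e. Since $w_t$ gives positive weight to $\wmax$, we get $x^*\Lambda(\cdot,\wmax)x=0$ a.e. The vertex form at $\wmax$ then vanishes at $X$, so $X=0$.

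Under this reading, \eqref{eq:differential} holds with $\preceq$, but its strict version is false in general. Take $n=1$, $P=1$ and $A_1=0$. Let $A_0$ equal $0$ on a closed nowhere dense set of positive measure and $-1$ elsewhere. The vertex forms are negative at every nonzero continuous $x$, while $\Lambda=2A_0$ vanishes on that set. This reading therefore cannot be the one intended in~\cite{Grosso}.
\end{remark}

\end{document}
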